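# The Exact Error in Strong Invariance Principles for Markov Processes with Heavy-Tailed Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong invariance principle bounds the distance between an additive functional and a coupled Brownian motion. We ask how small this distance can be made along a given trajectory. For Harris recurrent processes whose regeneration cycles have polynomial tails, we construct a coupling whose error is governed by the one cycle that Brownian motion finds hardest to imitate. When large cycles have few possible shapes, no coupling does better. This covers the canonical one-dimensional Zig-Zag sampler with a unimodal target, with no smoothness required of the test function. When either the length or the amplitude of the cycles dominates, we find the optimal error explicitly, including its constant. For Student targets it is a simple function of the farthest point visited by the sampler.

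## 1. Introduction

Let $S=(S_t)_{t\ge0}$ be a centred process in $\mathbb R^d$ whose asymptotic covariance matrix is the identity. A *coupling* is a probability space carrying a copy of $S$ and a standard Brownian motion $W$, with no adaptedness required. Its error is
$$\Delta(T)=\sup_{t\le T}|S_t-W_t|.$$
For sums of i.i.d. vectors with $p>2$ moments, Komlós, Major and Tusnády [10], Major [13] and Einmahl [8] construct couplings with $\Delta(T)=o(T^{1/p})$ almost surely.

Additive functionals of Markov processes are usually treated by cutting the trajectory into regeneration cycles. Suppose that the amplitude of a cycle has $p$ moments and its length has $q$ moments. For independent cycles, Csáki and Csörgő [5] obtain the exponent $\max\{1/p,1/(2q),1/4\}$ up to a logarithm; see Banerjee and Vats [2] for vectors. Merlevède and Rio [14] reach $O(\log T)$ for bounded functions of geometrically ergodic chains. Building on their method, Bashtova and Shashkin [3] obtain $o(T^{1/p})$ when $q=p$.

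The cycles of a general Harris process are only one-dependent. In this setting Pengel and Bierkens [15] obtain $\max\{T^{1/4}\log T,\,T^{1/p}\log^2T\}$, and they improve this to $T^{1/p}$ for the one-dimensional Zig-Zag sampler. Pengel, Yang and Zhou [16] track the dependence on the dimension. Recently, Li and Wu [11] proved the rate $o(T^{1/p})$ for weakly dependent vectors and transferred it to flows with return times in $L^p$.

These rates are called optimal because a single large cycle can prevent a better exponent, as in Cuny et al. [7]. That leaves open what the best coupling achieves for a given process. We therefore ask: *given the trajectory, what is the smallest error that a coupling can attain?*

The answer has a simple description. Suppose that the largest cycles up to time $T$ have spatial scale $T^{1/p}$ or time scale $T^{2/p}$. A Brownian path on $[0,T]$ has about $T^{1-2/p}$ disjoint windows of that length. Theorem 4.1 shows that every cycle can be matched essentially as well as by the best of that many windows, and that the rest of the trajectory costs a smaller power of $T$. It gives a matching lower bound for all couplings under an entropy condition on the cycles.

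Theorem 4.3 evaluates the error in two regimes. If the amplitudes dominate, it is asymptotically the radius of the smallest ball containing the largest pair of consecutive cycles. If the lengths dominate and have tail index $q$, then in one dimension it is
$$\sqrt{\frac{\pi^2}{8}\cdot\frac{\text{length of the longest such pair}}{(1-1/q)\log T}}.$$
To our knowledge, the optimal error has not previously been identified up to a factor $1+o(1)$ for these processes. A by-product, Corollary 4.4, is that the rate $o(T^{1/p})$ needs slightly less than $p/2$ moments of the cycle length, where [3] assumes $p$.

The construction removes the large cycles, approximates what is left, and then inserts conditioned Brownian pieces that imitate the removed cycles. Because their positions are random, the insertions barely change the law in total variation. Several tools are borrowed. Conditioning on boundary variables is due to Berkes, Liu and Wu [4]. Sampling at first-passage times appears in [11], and a Poisson process plays the same role in [14]. The second-moment bound for a signal at an unknown position is standard in detection theory [9]. The lower bound is modelled on the work of Csörgő and Révész [6] on small Brownian increments.

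Section 2 presents the motivating example and Section 3 the cycle structure. Section 4 states the main results, and Section 5 applies them to the Zig-Zag sampler. The proofs are in Section 6.

## 2. Motivating Example: The Zig-Zag sampler on a heavy-tailed target

Let $\mu$ be a positive, continuously differentiable, unimodal probability density on $\mathbb R$ with mode $0$. The canonical Zig-Zag process has position $X_t$ and velocity $v\in\{-1,+1\}$. The velocity changes sign at rate $(-v(\log\mu)'(X_t))^+$.

The process never turns while approaching the mode. It therefore makes alternate excursions to the right and to the left, whose heights are independent and satisfy
$$\mathbb P(Y_\pm>y)=\mu(\pm y)/\mu(0).$$
The passages through $0$ with velocity $+1$ cut the trajectory into i.i.d. cycles.

Let $S_t=\int_0^t\{f(X_s)-\mu(f)\}\,ds$ and $F(y)=\int_0^y\{f(x)-\mu(f)\}\,dx$. A right excursion of height $y$ lasts for time $2y$ and moves $S$ by $2F(y)$. If $|F(y)|$ is much larger than $\sqrt y$, Brownian motion cannot keep up with it. If $F$ stays much smaller than $\sqrt y$, Brownian motion cannot keep still enough. In the second case a good coupling should make the excursion coincide with an exceptionally quiet window of $W$. We show that this can be done for all large excursions at once.

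## 3. Cycles of a Harris recurrent process

A *path* is a càdlàg function $w:[0,s]\to\mathbb R^d$ with $w(0)=0$. Its *duration* is $s$ and its *size* is
$$\|w\|=\sup_{t\le s}|w(t)|+\sqrt s .$$
Size is subadditive under concatenation.

Let $S$ be càdlàg with $S_0=0$, and let $0\le R_0<R_1<\cdots$ be finite random times. The $k$-th *cycle* is the path $\omega_k(t)=S_{R_{k-1}+t}-S_{R_{k-1}}$, of duration $\tau_k=R_k-R_{k-1}$. Its displacement is $\xi_k=\omega_k(\tau_k)$ and its amplitude is $\eta_k=\sup|\omega_k|$.

**Assumption 1.**

(i) On a possibly enlarged space, $\omega_k=\Psi(U_{k-1},U_k)$ for $k\ge1$, where $\Psi$ is measurable and the $U_k$ are i.i.d. elements of a Polish space.

(ii) We have $\bar\tau:=\mathbb E\tau_1<\infty$, $\mathbb E\eta_1^2<\infty$ and $\mathbb E\xi_1=0$. The matrix
$$\Sigma=\bar\tau^{-1}\,\mathbb E[\xi_1\xi_1^\top+\xi_1\xi_2^\top+\xi_2\xi_1^\top]$$
is positive definite.

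Nothing is assumed about $S$ before time $R_0$. Part (i) holds for i.i.d. cycles. It also holds for the splitting of Sigman [17] and Löcherbach and Loukianova [12], which we use in retrospective form.

Let $X$ be a positive Harris recurrent càdlàg strong Markov process on a Polish space, with invariant law $\mu$. Observe it at the points $T_1<T_2<\cdots$ of an independent unit Poisson process, and put $T_0=0$. The observed chain is Harris recurrent. Its kernel $P$ satisfies $P(x,dy)\ge c\mathbf 1_D(x)\mu_0(dy)$ for some $c>0$, some set $D$ with $\mu(D)>0$ and some probability $\mu_0$; see [15, Section 3].

Let $g(x,y)\in[0,1]$ be a jointly measurable density of $c\mathbf 1_D(x)\mu_0(dy)$ with respect to $P(x,dy)$. Using independent coins, mark $T_n$ with probability $g(X_{T_{n-1}},X_{T_n})$. Let $R_0<R_1<\cdots$ be the marked times.

**Proposition 3.1.** *Let $f$ be $\mu$-integrable and locally integrable along $X$, and let $S_t=\int_0^t\{f(X_s)-\mu(f)\}\,ds$. Then Assumption 1(i) holds, $\bar\tau<\infty$ and $\mathbb E\xi_1=0$.*

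*Proof.* Given the past at $T_{n-1}$, the probability that $T_n$ is marked and $X_{T_n}\in dy$ is $c\mathbf 1_D(X_{T_{n-1}})\mu_0(dy)$. So from every starting point, the position at the first mark has law $\mu_0$.

By the Markov property, the law of $(X_{R_k},\omega_k)$ given the past at $R_{k-1}$ therefore has the form $\mu_0(dy)\,Q(X_{R_{k-1}},y,d\omega)$. Realise the kernel $Q$ with independent uniform variables $V_k$, and take $U_k=(X_{R_k},V_k)$. The last two assertions follow from the cycle formula for the invariant law [17, Theorem 2]. ∎

## 4. Main Theorems

Throughout this section Assumption 1 holds, and $S$ is replaced by $\Sigma^{-1/2}S$ so that $\Sigma=I$.

For a bounded function $w$, let $\operatorname{rad}(w)=\min_{c}\sup_t|w(t)-c|$ be the radius of the smallest ball containing its range. For a path $w$ and $0<u<1$, define
$$\rho(w,u)=\min\{x\ge0:\ \mathbb P(\operatorname{rad}(w-B)\le x)\ge u\},$$
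where $B$ is a Brownian motion of the same duration and $w$ is held fixed. Thus $\rho(w,u)$ measures how well the best of about $1/u$ independent Brownian paths imitates $w$, up to translation.

Neighbouring cycles may be large together, so we work with the *double cycle* $w_k$, which is $\omega_k$ followed by $\omega_{k+1}$. It occupies the interval $I_k=[R_{k-1},R_{k+1}]$. For $\gamma>0$ put
$$\Phi_\gamma(T)=\max\{\rho(w_k,k^{-\gamma}):\ k\ge2,\ R_{k+1}\le T\},\qquad T^+=T+T/\log T .$$
Empty maxima are zero. The time $T^+$ is needed because our coupling prepares for a large cycle shortly before it begins.

For the lower bound, let $\operatorname{dist}(w,v)$ be the Hausdorff distance between the graphs of two paths, with respect to the metric $|t-t'|^{1/2}+|y-y'|$. The next condition involves an exponent $p$ and says that large cycles have few shapes.

**Assumption 2.** For every $\delta>0$ there are $\kappa>0$ and deterministic sets $\mathcal W_x$ of at most $x^\delta$ paths such that
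$$\mathbb P\big(\operatorname{dist}(w_1,\mathcal W_x)>x^{1-\kappa}\big)\le x^{-p+o(1)}\quad\text{as }x\to\infty .$$

**Theorem 4.1.** *Let $p>2$, and suppose that $\mathbb E\|\omega_1\|^{p'}<\infty$ for all $0<p'<p$.*

*(a) For every $\gamma\in(0,1-2/p)$ there are $c>0$ and a coupling such that, almost surely for all large $T$,*
$$\Delta(T)\le\Phi_\gamma(T^+)+T^{1/p-c}.$$

*(b) Let Assumption 2 hold. For every $\gamma>1-2/p$ there is $c>0$ such that under every coupling, almost surely for all large $T$,*
$$\Delta(T)\ge\Phi_\gamma(T)-T^{1/p-c}.$$

*(c) Let $\mathbb P(\|\omega_1\|>x)=x^{-p+o(1)}$. Then $\Phi_\gamma(T)=T^{1/p+o(1)}$ almost surely for every $\gamma>0$, so the remainders above are negligible. Moreover, a single coupling satisfies $\Delta(T)\le(1+o(1))\Phi_\gamma(T^+)$ almost surely for all $\gamma\in(0,1-2/p)$.*

*Remark 4.2.* Part (b) needs some condition on the shapes. If $S$ is a Brownian motion cut at independent heavy-tailed renewal times, then $\Phi_\gamma$ grows like a power although $\Delta=0$ is attainable.

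We call a functional $\psi(T)$ of the trajectory the *optimal error* if every coupling satisfies
$$\liminf_{T\to\infty}\Delta(T)/\psi(T)\ge1\quad\text{a.s.},$$
and some coupling satisfies
$$\limsup_{T\to\infty}\Delta(T)/\psi(T^+)\le1\quad\text{a.s.}$$
Let $\lambda_d$ be the principal Dirichlet eigenvalue of $-\frac12\nabla^2$ in the unit ball, so that $\lambda_1=\pi^2/8$. Put
$$A(T)=\max\{|I_k|:R_{k+1}\le T\},\qquad H(T)=\max\{\operatorname{rad}(w_k):R_{k+1}\le T\}.$$
The next two results require no assumption on shapes.

**Theorem 4.3.**

*(a) Let $\mathbb P(\tau_1>t)=t^{-q+o(1)}$ with $q>1$, and let $\eta_1$ have a finite moment of some order greater than $2q$. Then the optimal error is*
$$\psi(T)=\sqrt{\frac{\lambda_d\,A(T)}{(1-1/q)\log T}} .$$

*(b) Let $\mathbb P(\eta_1>x)=x^{-p+o(1)}$ with $p>2$, and let $\tau_1$ have a finite moment of some order greater than $p/2$. Then the optimal error is $\psi(T)=H(T)$.*

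**Corollary 4.4.** *Let $\mathbb E\eta_1^p<\infty$ with $p>2$. There is a coupling with $\Delta(T)=o(T^{1/p})$ almost surely if and only if*
$$\mathbb E\Big[\Big(\frac{\tau_1}{\log(e+\tau_1)}\Big)^{p/2}\Big]<\infty. \tag{1}$$
*If (1) fails, every coupling has $\limsup\Delta(T)/T^{1/p}=\infty$ almost surely.*

## 5. The optimal error for the Zig-Zag sampler

We return to the setting of Section 2.

**Theorem 5.1.** *Let $f:\mathbb R\to\mathbb R$ be any $\mu$-integrable function with positive asymptotic variance. Suppose that $\|\omega_1\|$ has all moments of order less than some $p>2$. Then Assumptions 1 and 2 hold, so both bounds of Theorem 4.1 apply.*

For Student targets and power functions the answer is explicit. Write $X_T^*=\max_{t\le T}|X_t|$.

**Theorem 5.2.** *Let $\mu$ be the Student density with $\nu>0$ degrees of freedom. Let $f(x)=\alpha\operatorname{sgn}(x)|x|^{\alpha-1}$ with $0<\alpha<(\nu+1)/2$, and let $\sigma^2=2\operatorname{Var}(Y_+^\alpha)/\mathbb EY_+$. Define*
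$$\psi_T=\begin{cases}\dfrac{\pi\sigma}{2}\sqrt{\dfrac{(\nu+1)X_T^*}{\nu\log T}},&\alpha\le\frac12,\\[2ex](X_T^*)^\alpha,&\alpha>\frac12.\end{cases}$$
*For every initial distribution there is a coupling such that*
$$\frac1{\psi_T}\sup_{t\le T}\Big|\int_0^tf(X_s)\,ds-\sigma W_t\Big|\longrightarrow1\quad\text{in probability}.$$
*Under every coupling and for every $\delta>0$, this ratio exceeds $1-\delta$ with probability tending to one. Finally, $T\mu(X_T^*)$ converges in law to a standard exponential variable, so the rescaled optimal error has a Fréchet limit.*

The case $\alpha=1$ corresponds to estimating the mass of a half-line, and $\alpha=2$ to estimating the mean. For a Cauchy target and $\alpha\le1/2$, the optimal error has order $T^{1/4}/\sqrt{\log T}$. The boundary case $\alpha=1/2$ lies outside Theorem 4.3. There the Brownian motion follows the excursion, and the error is of smaller order than the excursion's amplitude.

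### 5.1. Discussion and further questions

Assumption 2 can be expected to fail when $S$ keeps diffusing during a long cycle, as it may for a multivariate Zig-Zag process with one heavy-tailed coordinate. Theorem 4.1(a) does not need that assumption. However, a coupling can then also use the randomness inside the cycle, and we do not know the optimal constant. Our results also leave open the constant for cycles with exponential tails, and the case of singular $\Sigma$.

## 6. Proofs

Constants $C$ may change from line to line. Couplings with a common marginal are joined by the usual gluing lemma. We repeatedly use the following consequence of Gaussian tail bounds. For every $a>0$ there is $C$ such that, with probability at least $1-T^{-a}$,
$$|B_t-B_s|\le C\sqrt{(1+|t-s|)\log T}\quad\text{for all }s,t\le T. \tag{2}$$
By the Borel–Cantelli lemma, (2) also holds almost surely for all large $T$.

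The cycles are one-dependent, so the odd ones are i.i.d., and so are the even ones. In particular $R_k/k\to\bar\tau$ almost surely. If a nonnegative function of a cycle has tail $x^{-a+o(1)}$, then its maximum over $n$ cycles is $n^{1/a+o(1)}$ almost surely.

### 6.1. The functional $\rho$

**Lemma 6.1.** *Let $w$ have duration $s$, let $0_s$ be the zero path of that duration, and let $L\ge1$. Then*
$$\rho(0_s,e^{-L})=\sqrt s\,\rho(0_1,e^{-L})\sim\sqrt{\lambda_ds/L}\quad\text{as }L\to\infty, \tag{3}$$
$$\max\{\rho(0_s,e^{-L}),\ \operatorname{rad}(w)-C\sqrt{sL}\}\le\rho(w,e^{-L})\le\rho(0_s,e^{-L})+\operatorname{rad}(w), \tag{4}$$
$$\|w\|/(CL)\le\rho(w,e^{-L})\le C\|w\|, \tag{5}$$
*where $C$ depends only on $d$.*

*Proof.* The classical small ball estimate is
$$-\log\mathbb P\big(\sup\nolimits_{t\le1}|B_t|\le x\big)\sim\lambda_dx^{-2}\quad\text{as }x\to0.$$
If $\operatorname{rad}(B)\le x$, the centre of the smallest ball has norm at most $x$. Cover the possible centres by $C_\delta$ balls of radius $\delta x$. Anderson's inequality gives
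$$\mathbb P(\sup|B|\le x)\le\mathbb P(\operatorname{rad}(B)\le x)\le C_\delta\,\mathbb P(\sup|B|\le(1+\delta)x).$$
Together with scaling, this proves (3).

Since $\operatorname{rad}$ is a seminorm, Anderson's inequality also gives the first lower bound in (4). To allow jumps in $w$, apply it at finitely many times and pass to the limit. The other two bounds follow from the triangle inequality and $\mathbb P(\operatorname{rad}(B)\ge C\sqrt{sL})<e^{-L}$. Finally, (5) follows from (3), (4) and $\operatorname{rad}(w)\le\sup|w|\le2\operatorname{rad}(w)$. ∎

### 6.2. Bounded cycles

**Theorem 6.2** (Zaitsev [18, Theorem 3]). *Let $n\ge2$, and let $\zeta_1,\dots,\zeta_n$ be independent centred vectors with $\operatorname{Cov}\zeta_j\ge b^{-1}I$ and $\mathbb Ee^{|\zeta_j|/b}\le b$. They can be coupled with independent centred Gaussian vectors $\zeta_j'$ of the same covariances so that*
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{j\le k}(\zeta_j-\zeta_j')\Big|>C\log n\Big)\le\frac1n .$$
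*The constant depends only on $b$ and the dimension.*

These hypotheses imply the Bernstein condition of [18, Section 3], and hence membership of the class used there. The displayed form follows by Markov's inequality.

**Lemma 6.3.** *Let Assumption 1 hold with $R_0=0$, $\Sigma=I$ and $\|\omega_1\|\le r$. For every integer $n\ge2$ there is a coupling with*
$$\mathbb P(\Delta(nr^2)>Cr\log n)\le C/n,$$
*where $C$ depends only on $d$.*

*Proof.* By Brownian scaling we may take $r=1$, so that $\bar\tau\le1$. We may also assume that $n$ is large. Let $Z_k=(\xi_k,\tau_k)\in\mathbb R^{d+1}$, let $\mathbf e$ be the last unit vector, and put $\Lambda=\lim_k k^{-1}\operatorname{Cov}(Z_1+\dots+Z_k)$. The spatial block of $\Lambda$ is $\bar\tau I$, and its last diagonal entry is at most $3\mathbb E\tau_1^2\le3\bar\tau$.

*Grouping.* Let $M\ge20$ be a constant and $l=\lceil M/\bar\tau\rceil$. Divide the cycles into consecutive groups of sizes $L_j$, chosen independently and uniformly from $\{l,2l\}$. Let $\Xi_j$ be the sum of the $Z_k$ in group $j$. Conditioning on the group sizes shows that $(\Xi_j)$ has long-run covariance
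$$\Gamma=\tfrac32l\Lambda+\tfrac14l^2\bar\tau^2\,\mathbf e\mathbf e^\top .$$
For $v=(x,y)\in\mathbb R^d\times\mathbb R$ we have $v^\top\Lambda v\ge\bar\tau(|x|^2/2-3y^2)$. Hence $\frac M2I\le\Gamma\le C_MI$. The mean of $\Xi_j$ is $\beta\mathbf e$, where $\beta=\frac32l\bar\tau\ge30$, and the spatial block of $\Gamma$ is $\beta I$.

The boundary variables $Y_j=U_{L_1+\dots+L_j}$ are i.i.d., and the $\Xi_j$ are independent given them. Conditioning affects only the first and last cycle of a group, and these are not neighbours. Therefore
$$\mathbb E[\Xi_j\mid Y]=\beta\mathbf e+a_1(Y_{j-1})+a_2(Y_j),\qquad\operatorname{Cov}(\Xi_j\mid Y)=\Gamma_1(Y_{j-1})+\Gamma_2(Y_j),$$
where $a_i$ and $\Gamma_i-\Gamma/2$ are bounded by an absolute constant. Fix $M$ so large that $\Gamma_i\ge I$.

The size of a group has an exponential moment bounded in terms of $d$. For its duration this follows from $\tau_k\le1$ and $l\bar\tau\le M+1$, treating odd and even terms separately. For its amplitude put $h(u)=\mathbb E[\xi_1\mid U_0=u]$. The vectors $\xi_k+h(U_k)-h(U_{k-1})$ are one-dependent martingale differences, bounded by $3$, so their covariance is $\bar\tau I$. Bernstein's maximal inequality, applied to odd and even terms, gives the bound. It persists given $Y$, since only two bounded cycles change.

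*Gaussian approximation.* Apply Theorem 6.2 conditionally on $Y$. It replaces $\Xi_j$ by
$$\beta\mathbf e+a_1(Y_{j-1})+\Gamma_1(Y_{j-1})^{1/2}N_{j-1}+a_2(Y_j)+\Gamma_2(Y_j)^{1/2}N_j',$$
where the $N_j,N_j'$ are independent standard Gaussian vectors, independent of $Y$. Collect the terms with the same index. Up to two boundary terms, we obtain partial sums of i.i.d. vectors with bounded exponential moments. Their covariance is $\Gamma$, because conditional means and covariances were preserved.

A second application of Theorem 6.2 gives a Brownian motion $G=(G',G'')$ in $\mathbb R^d\times\mathbb R$, with drift $\beta\mathbf e$ and covariance $\Gamma$. Outside an event of probability $C/n$,
$$\max_{j\le n}|\Xi_1+\dots+\Xi_j-G(j)|\le C\log n,$$
and the first $n$ groups have duration and amplitude at most $C\log n$.

*Return to real time.* Let $\vartheta_t=\inf\{x:G''(x)>t\}$ and $J_t=G'(\vartheta_t)$. By (2) we may assume that
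$$G''(y)-G''(x)\ge2(y-x)-C\log n\quad\text{for }0\le x\le y\le n.$$
Let $t\le n$, and let $j$ be the number of groups completed by time $t$. Then $j<n$, $\vartheta_t\le n$ and $|G''(j)-t|\le C\log n$. It follows that $|j-\vartheta_t|\le C\log n$, and (2) gives $|S_t-J_t|\le C\log n$.

By the strong Markov property, $J$ is a Lévy process. Wald's identities give $\mathbb EJ_1=0$ and $\operatorname{Cov}J_1=\beta\,\mathbb E\vartheta_1\,I=I$. Since $\vartheta_1$ has a bounded exponential moment, so has $\sup_{t\le1}|J_t|$. A third application of Theorem 6.2, to the unit increments of $J$, completes the proof. ∎

### 6.3. A finite horizon

In this subsection $R_0=0$, $\Sigma=I$ and $\mathbb E\|\omega_1\|^p<\infty$ with $p>2$. Fix $0<\varepsilon\le(p-2)/(10p^3)$ and put
$$m=\lceil T^\varepsilon\rceil,\quad r=(T/\sqrt m)^{1/p},\quad\ell=m^2T^{2/p},\quad\chi=m^{2p+1}\ell/T,\quad g=\lfloor T^{1/p}\rfloor .$$
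The bound on $\varepsilon$ ensures that for large $T$,
$$m^{p+1}r\le\sqrt T,\quad m^{p+1}g\le r^2,\quad m^p\le\min\{r,\ g^{(p-2)/(2p)}\},\quad\chi\le1/m. \tag{6}$$
Call an event *likely* if its complement has probability $O(m^{-1/2})$. Constants may now depend on $p$, $\varepsilon$ and the law of the cycles, but not on $T$.

**Proposition 6.4.** *For large $T$ there are a coupling and a deterministic $t_*\in[T/2,T]$ for which the following events are likely.*

*(i) For all $t\le T$,*
$$|S_t-W_t|\le Cr\log T+\max\{\rho(w_k,2\chi):\ I_k\subset[t-2\ell,t+2\ell]\}.$$

*(ii) Every cycle that meets $[t_*-2\ell,t_*+2\ell]$ has size at most $r$.*

*Proof.*

**Step 1: removing the large cycles.** Divide $(U_k)$ into consecutive *blocks* of $m$ variables. A block determines $m-1$ cycles, whose concatenation is its *body*. Consecutive blocks are joined by one further cycle, the *link*. The *core* of a block is its body without the first and last cycle.

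Call a block *bad* if its core has size greater than $r$, and *good* otherwise. The first and last variables of a block are independent of its label. The probability of being bad satisfies
$$\mathsf b\le Cm^pr^{-p}=Cm^{p+1/2}/T. \tag{7}$$
We generate the sequence of good blocks, the sequence of bad blocks and the labels independently.

The $j$-th *clean cycle* is the body of the $j$-th good block, followed by the link formed with the next good block. Any of its three cycles outside the core is omitted if its size exceeds $r$. The clean cycles satisfy Assumption 1(i) and have size at most $4r$. Let $S'$ be their concatenation.

An original body with its link has mean displacement $0$, mean duration $m\bar\tau$ and long-run covariance $m\bar\tau I$. By resampling bad blocks, two consecutive such paths can be made equal to two consecutive clean cycles outside an event of probability $Cm^pr^{-p}$. The sizes of all these paths have $L^p$ norm at most $Cm$. Put
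$$\delta_T=m^pr^{2-p}\le r/\sqrt{mT}.$$
By Hölder's inequality, the mean displacement changes by $O(\delta_T/r)$. The mean duration and the second moments of the displacements change by $O(\delta_T)$.

Thus the mean clean duration is $\bar\tau'=m\bar\tau+O(\delta_T)$, and the drift $z$ of $S'$ satisfies $|z|\le C\delta_T/(mr)$. Subtracting this drift changes a clean displacement by at most $4r|z|\sqrt{\bar\tau'}\le C\delta_T$ in $L^2$. Hence $S'_t-zt$ is centred, has cycles of size at most $Cr$, and has asymptotic covariance $I+O(\delta_T)$.

Normalise this process and apply Lemma 6.3. By (2), correcting the covariance costs at most $C\delta_T\sqrt T\log T\le Cr\log T$. By the Cameron–Martin formula, removing the drift from a Brownian motion on $[0,2T]$ costs at most $|z|\sqrt{2T}\le C/m$ in total variation. We obtain a standard Brownian motion $B$ for which it is likely that
$$\sup_{t\le2T}|S'_t-B_t|\le Cr\log T. \tag{8}$$
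The good blocks and $B$ are jointly independent of the labels and the bad blocks.

**Step 2: making the positions independent of $B$.** Group the clean cycles into *runs* of $g$, and consider the first $n_0=\lceil4T/(g\bar\tau')\rceil$ runs. They contain at most $CT/m$ clean cycles.

Let $D$ be the duration of a run and $a=\min\{2,p/2\}$. The inequality of von Bahr and Esseen [1] states that $\mathbb E|\sum\zeta_i|^a\le2\sum\mathbb E|\zeta_i|^a$ for independent centred variables. Applying it to odd and even terms, and using (6), gives
$$\mathbb E|D-g\bar\tau'|\le Cmg^{1/a}\le Cg\bar\tau'm^{-p}. \tag{9}$$
In particular, it is likely that these runs cover $[0,3T]$.

Assign each bad block to the run containing the next good block. The numbers assigned to different runs are independent. Each is a sum of $g$ geometric variables, and is within $Cg\mathsf b^2$ of the Poisson law with mean $g\mathsf b$ in total variation.

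Let $u_1<u_2<\cdots$ be a Poisson process of rate $\mathsf b/\bar\tau'$. Given $S'$, its count in the time interval of a run is Poisson with mean $\mathsf bD/\bar\tau'$. By (7) and (9), the expected conditional total variation distance between the two vectors of counts is at most
$$Cn_0g\mathsf b(\mathsf b+m^{-p})\le Cm^{-1/2}.$$
Couple the vectors maximally, conditionally on $B$ and all good and bad blocks. It is then likely that the counts agree in all $n_0$ runs. The conditional law of $(u_i)$ does not depend on the conditioning, so $(u_i)$ is independent of $B$ and the blocks. The same holds for the labels.

Let $K=\#\{i:u_i\le2T\}$. Let $v_i$ be the $i$-th bad body and $s_i$ its duration. The following events are likely.

1. *$K\le m^p$, and $\|v_i\|\le\sqrt\ell$ for $i\le K$.* Indeed $\mathbb EK\le Cm^{p-1/2}$, and the expected number of larger bodies is at most $C(T/m)m^p\ell^{-p/2}=C/m$.

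2. *The points $0,u_1,\dots,u_K$ are more than $10\ell$ apart.* Given $K\le m^p$, this fails with probability at most $CK^2\ell/T\le C\chi/m$.

3. *Among the $n_0$ runs, those with a bad block have total duration at most $r^2$.* The expected total is at most $Cm^{p+1/2}g$, and (6) applies.

4. *No cycle was omitted from these runs.* This fails with probability at most $C(T/m)r^{-p}=Cm^{-1/2}$.

5. *In these runs, the links adjacent to bad blocks and the clean links replacing them have total size at most $r$.* Given the labels, each such link has the law of $\omega_1$. The expected total is therefore at most $Cm^{p-1/2}$.

Extend every path to $\mathbb R$ by constants. Let $a_i$ be the time at which $v_i$ starts in $S$, and put
$$b_i=u_i+\sum_{j:\,u_j<u_i}s_j,\qquad\theta(t)=t-\Big|[0,t]\cap\bigcup_{i\le K}[b_i,b_i+s_i]\Big| .$$

Work on the likely events above. Cutting the bad bodies out of $S$ leaves $S'$, up to inserted and deleted pieces of total amplitude at most $r$ and total duration at most $r^2$. The $i$-th bad block and $u_i$ belong to the same run. Hence $|a_i-b_i|\le2r^2$ for $i\le K$, while $a_i>T$ for $i>K$. By event 2, the time spent outside the bad bodies up to $t\le T$ is within $2r^2$ of $\theta(t)$. Using (2) and (8), it is therefore likely that
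$$\sup_{t\le T}\Big|S_t-B_{\theta(t)}-\sum_{i\le K}v_i(t-a_i)\Big|\le Cr\log T. \tag{10}$$

**Step 3: inserting imitations.** Suppose that events 1 and 2 hold; otherwise set $\widetilde W=B$. Put $\rho_i=\rho(v_i,\chi)$, so that $\rho_i\le C\sqrt\ell$ by (5).

Using fresh randomness, let $\beta_i$ be a Brownian motion on $[0,s_i]$ conditioned on $\operatorname{rad}(v_i-\beta_i)\le\rho_i$. The conditioning event has probability at least $\chi$. Let $c_i$ be the centre of the smallest ball containing the range of $v_i-\beta_i$.

Define $e_i=v_i-\beta_i-c_i$ on $[0,s_i]$. Let $e_i$ vanish outside $(-\ell,s_i+\ell)$, and interpolate linearly on the two remaining intervals. Then $|e_i|\le\rho_i$ everywhere, and $\phi_i=v_i-e_i$ is continuous. Set
$$\widetilde W_t=B_{\theta(t)}+\sum_{i\le K}\phi_i(t-b_i).$$
We claim that the law of $\widetilde W$ is within $Cm^{-1/2}$ of Wiener measure in total variation.

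List the pairs $(u_i,v_i)$, $i\le K$, in uniformly random order. Condition on $K$ and on the listed bodies, subject to event 1. The $u_i$ are then i.i.d. uniform on $[0,2T]$. Condition also on event 2. The map from $(u_i)$ to $b=(b_i)$ is injective and piecewise a translation. So $b$ has density at most $(1+C/m)(2T)^{-K}$, supported in $[0,2T+K\ell]^K$.

Fix $b$, and recall that $B$ is independent of everything conditioned on. Inserting unconditioned Brownian pieces into $B$ would give a Brownian motion. The process $\widetilde W$ differs from this in two ways:

- Its increments on $[b_i,b_i+s_i]$ are conditioned on an event of probability at least $\chi$.
- Given those increments, a constant drift of norm at most $\rho_i/\ell$ is added on each of the two adjacent intervals of length $\ell$.

By the Cameron–Martin formula, $\widetilde W$ has a density $\mathcal D_b=\prod_i\mathcal D_{i,b_i}$ with respect to Wiener measure. The $i$-th factor depends only on the increments in $[b_i-\ell,b_i+2\ell]$. Under Wiener measure it has mean one and second moment at most
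$$\chi^{-1}e^{2\rho_i^2/\ell}\le Q:=C/\chi .$$

Let $b'$ be an independent copy of $b$, and let $J$ be the number of $i$ with $|b_i-b'_j|\le3\ell$ for some $j$. By event 2, each window of one configuration meets at most one window of the other. A factor whose window meets no other is independent of the rest and integrates to one. The Cauchy–Schwarz inequality, applied to the remaining factors, bounds the Wiener integral of $\mathcal D_b\mathcal D_{b'}$ by $Q^J$.

The second moment of the density averaged over $b$ is therefore at most
$$\mathbb EQ^J\le\Big(1+\frac Cm\Big)\Big(\frac{2T+K\ell+6QK\ell}{2T}\Big)^K\le\Big(1+\frac Cm\Big)e^{4QK^2\ell/T}\le1+\frac{C'}m,$$
because $K^2\ell/T\le\chi/m$. Another use of the Cauchy–Schwarz inequality proves the claim. A maximal coupling gives a standard Brownian motion $W$ for which $W=\widetilde W$ is likely.

**Step 4: the error.** We have
$$v_i(t-a_i)-\phi_i(t-b_i)=e_i(t-a_i)+\{\phi_i(t-a_i)-\phi_i(t-b_i)\}.$$
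For each $t$, this is nonzero for at most one $i$. The law of $\beta_i$ has density at most $1/\chi\le T$, so it is likely that every $\beta_i$ satisfies (2). The linear parts of $\phi_i$ have slope at most $C/\sqrt\ell$. Hence the term in braces is at most $Cr\log T$, and (10) gives
$$|S_t-W_t|\le Cr\log T+\max\{\rho_i:\ i\le K,\ a_i-\ell\le t\le a_i+s_i+\ell\}. \tag{11}$$

These bodies lie among the first $CT$ cycles. Consider pairs of such cycles whose indices differ by at least $2$ and at most $m$. The probability that some pair has both sizes greater than $r/m$ is at most
$$CTm(m/r)^{2p}=Cm^{2p+2}/T\le C/m.$$
So it is likely that each $v_i$ consists of one double cycle $w_k$ and pieces of total size at most $r$.

Suppose that a path on $[0,s_i]$ satisfies (2) and follows a translate of $w_k$ within distance $x$ on the corresponding subinterval. Then it follows a translate of $v_i$ within $x+Cr\log T$. Since Brownian motion violates (2) with probability at most $\chi$, we get
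$$\rho_i\le\rho(w_k,2\chi)+Cr\log T .$$
For the indices in (11) we also have $I_k\subset[t-2\ell,t+2\ell]$. This proves (i).

For (ii), it is likely that the first $\lceil3T/\bar\tau\rceil$ cycles cover $[0,2T]$, by the argument for (9). Consider the times within $2\ell$ of one of these cycles having size greater than $r$. Their expected Lebesgue measure is at most
$$CT\,\mathbb E[\tau_1+4\ell;\ \|\omega_1\|>r]\le C\sqrt m\,\ell\le CT/m .$$
Averaging over $[T/2,T]$ provides $t_*$. ∎

### 6.4. Proof of Theorem 4.1

**Part (a).** We may assume that $R_0=0$, since by (2) a finite random delay changes the error by $O(\sqrt{\log T})$.

Choose $\varepsilon>0$ small and then $p'\in(2,p)$ close to $p$, so that $\varepsilon\le(p'-2)/(10p'^3)$ and
$$\gamma<\gamma':=1-\frac2{p'}-(2p'+3)\varepsilon,\qquad\alpha':=\frac{1-\varepsilon/3}{p'}<\frac1p. \tag{12}$$
For each large $j$, take an independent copy of the coupling in Proposition 6.4 with parameters $(p',\varepsilon)$ and $T=2^j$. Call it *stage $j$*. Write $r_j,\ell_j,\chi_j,t_j$ for its values of $r,\ell,\chi,t_*$, and $d_j$ for its remainder $Cr\log T$. For large $j$ we have $d_j\le2^{j\alpha'}$ and $\chi_j\le2\cdot2^{-j\gamma'}$.

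From stage $j$ keep the Brownian motion on $[0,t_j]$ and the variables $U_0,\dots,U_N$, where $N=\min\{k:R_k\ge t_j\}$. The Brownian pieces concatenate to a Brownian motion $W$. Since $N$ is a stopping time, the retained variables concatenate to an i.i.d. sequence, which defines a copy of $S$. Consecutive stages are joined by one extra cycle, which has the law of $\omega_{N+1}$.

By the Borel–Cantelli lemma, in all but finitely many stages both events of Proposition 6.4 hold and the joining cycle has size at most $r_j$. Consider the double cycles in the maximum in (i) for such a stage. By (ii), those occurring for $t=t_j$ have size at most $2r_j$. So do those that occur for some $t\le t_j$ and are not fully retained. By (5), they contribute $O(r_j)$.

Each such stage therefore passes on a spatial discrepancy $O(d_j)$ and a time lag of at most $2r_j^2$. The accumulated lag is handled by (2). Almost surely, for large $j$ and all $t$ in stage $j$,
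$$|S_t-W_t|\le j\sum_{i\le j}d_i+\max\{\rho(w_k,2\chi_j):\ w_k\text{ in stage }j,\ R_{k+1}\le t+2\ell_j\}. \tag{13}$$
In stage $j$ we have $2^{j-2}\le t\le C2^j$ and $k\le C2^j$. Hence eventually $2\chi_j\le k^{-\gamma}$, and $\ell_j=o(t/\log t)$. The maximum in (13) is thus at most $\Phi_\gamma(t^+)$, and the first term is at most $j^22^{j\alpha'}$. Since $\Phi_\gamma$ is nondecreasing and $\alpha'<1/p$, part (a) follows.

**Part (b).** By monotonicity we may take $\gamma<1$. Apply Assumption 2 with $\delta=(\gamma-1+2/p)/4$. Decreasing $\kappa$ if necessary, assume that $\kappa\le\delta$. For $n=2^j$ put
$$x=n^{(1+\kappa)/p},\qquad h=2x^{1-\kappa}=2n^{(1-\kappa^2)/p}.$$
The bound $nx^{-p+o(1)}$ is summable in $j$. So almost surely, for large $j$, each $w_k$ with $n\le k<2n$ is at distance less than $h$ from some $v\in\mathcal W_x$. Also $I_k\subset[0,Cn]$.

For fixed $v$ and $u$, the definition of $\rho$ gives
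$$\mathbb P\big(\operatorname{rad}(v-W_{u+\cdot})<\rho(v,2n^{-\gamma})\big)\le2n^{-\gamma}.$$
The sum over $v\in\mathcal W_x$ and $u\in h^2\mathbb Z\cap[0,Cn]$ is at most $Cx^\delta n^{1-\gamma}h^{-2}\le Cn^{-2\delta}$. Almost surely, none of these events occurs for large $j$. This statement involves $W$ alone, so it holds under every coupling.

Suppose that $\operatorname{dist}(w,v)<h$, that $|u-u'|\le h^2$, and that a function $y$ satisfies (2) on $[0,Cn]$. For large $n$, the ranges of $w-y(u'+\cdot)$ and $v-y(u+\cdot)$ are within Hausdorff distance $h\log n$. Their radii therefore differ by at most $h\log n$.

Apply this first to $W$, with $u'=R_{k-1}$ and $u$ a neighbouring grid point. We obtain
$$\Delta(R_{k+1})\ge\operatorname{rad}(w_k-W_{R_{k-1}+\cdot})\ge\rho(v,2n^{-\gamma})-h\log n .$$
Next apply it with $u=u'=0$ to the Brownian motion in the definition of $\rho$, which violates (2) with probability at most $n^{-\gamma}$. This gives
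$$\rho(w_k,k^{-\gamma})\le\rho(w_k,n^{-\gamma})\le\rho(v,2n^{-\gamma})+h\log n .$$
Thus $\Delta(R_{k+1})\ge\rho(w_k,k^{-\gamma})-2h\log n$ for all large $k$. Part (b) follows with any $c<\kappa^2/p$.

**Part (c).** We have $\max_{k\le n}\|w_k\|=n^{1/p+o(1)}$ almost surely. Hence (5) gives $\Phi_\gamma(T)=T^{1/p+o(1)}$.

For the single coupling, choose admissible pairs $(p'_n,\varepsilon_n)\to(p,0)$ such that the exponents $\alpha'_n$ in (12) increase strictly to $1/p$. Then $\gamma'_n\to1-2/p$. Use the $n$-th pair in stages $j_n\le j<j_{n+1}$, where $j_n$ is so large that the following hold for that pair:

- The failure probabilities of all stages $j\ge j_n$ sum to at most $2^{-n}$.
- For $j\ge j_n$ we have $d_j\le2^{j\alpha'_n}$ and $\chi_j\le2\cdot2^{-j\gamma'_n}$.
- With probability at least $1-2^{-n}$, we have $\Phi_1(2^{j-2})\ge j^32^{j\alpha'_n}$ for all $j\ge j_n$.

The derivation of (13) is unchanged. Its first term is now $o(\Phi_1(t))$ almost surely. For every $\gamma<1-2/p$, its second term is eventually at most $\Phi_\gamma(t^+)$. Since $\Phi_1\le\Phi_\gamma$, the result follows. ∎

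### 6.5. Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* In case (a) put $p=2q$, so that $\mathbb P(\|\omega_1\|>x)=x^{-p+o(1)}$. Let $\mathcal W_x$ consist of the zero paths with durations on a grid of mesh $x^{2-2\kappa}/4$ in $[0,x^2]$. For small $\kappa$ we have $\mathbb P(\eta_1+\eta_2>x^{1-\kappa}/2)=O(x^{-p})$. Hence Assumption 2 holds.

Almost surely $A(T)=T^{1/q+o(1)}$, and $H(T)=O(T^{1/p-c})$ for some $c>0$. For each $\delta>0$, the indices $k\le T^{1-\delta}$ contribute a smaller power of $T$ to $\Phi_\gamma(T)$. Thus (3) and (4) give
$$\Phi_\gamma(T)\sim\sqrt{\frac{\lambda_dA(T)}{\gamma\log T}}\quad\text{a.s.} \tag{14}$$
Apply Theorem 4.1(b) and (c), and let $\gamma\to1-1/q$.

In case (b), $H(T)=T^{1/p+o(1)}$ and $A(T)=O(T^{2/p-c})$ for some $c>0$. By (4), $\Phi_\gamma(T)\sim H(T)$, and Theorem 4.1(c) gives the upper bound. Under any coupling, (2) yields
$$H(T)\le\Delta(T)+C\sqrt{(1+A(T))\log T},$$
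which is the lower bound. ∎

*Proof of Corollary 4.4.* By the Borel–Cantelli lemma, $\eta_k=o(k^{1/p})$. Under (1) we also have $\tau_k=o(k^{2/p}\log k)$, and Theorem 4.1(a) applies. By (3) and (4), $\rho(w_k,k^{-\gamma})=o(k^{1/p})$. This proves sufficiency.

Suppose that (1) fails. Fix $M>0$ and put $a_T=MT^{2/p}\log T$. The second Borel–Cantelli lemma, applied to the odd cycles, gives $\limsup\tau_k/(k^{2/p}\log k)=\infty$. So $\tau_k\ge a_{R_k}$ infinitely often. For the first coordinate of $W$, the theorem of Csörgő and Révész [6] states that
$$\liminf_{T\to\infty}\sqrt{\frac{8\{\log(T/a_T)+\log\log T\}}{\pi^2a_T}}\ \inf_{t\le T-a_T}\ \sup_{s\le a_T}|W^1_{t+s}-W^1_t|=1\quad\text{a.s.}$$
During infinitely many cycles, $W$ therefore moves by at least $\sqrt M\,R_k^{1/p}$, whereas $S$ moves by $o(R_k^{1/p})$. Hence $\limsup\Delta(T)/T^{1/p}\ge\sqrt M/2$, and $M$ is arbitrary. ∎

### 6.6. Proofs of Theorems 5.1 and 5.2

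*Proof of Theorem 5.1.* The cycles are i.i.d. By Fubini's theorem, $\bar\tau=2/\mu(0)$ and $\mathbb E\xi_1=0$. So Assumption 1 holds, and we normalise $f$ to have unit asymptotic variance.

To verify Assumption 2 we may restrict to $\{\|w_1\|\le x\}$, whose complement has probability at most $x^{-p+o(1)}$. Over a right excursion of height $y$, the graph of $S$ is a translate of the graph of $F$ on $[0,y]$, followed by its reflection through the endpoint.

Divide $[0,x^2]$ into cells of length $x^{2-2\kappa}$ and record the cell containing $y$. Also record, to precision $x^{1-\kappa}$, the value $F(y)$ and the maximum and minimum of $F$ between the left end of that cell and $y$. There are $O(x^{5\kappa})$ possible records.

Since $F$ is continuous and real-valued, its range over the last incomplete cell is an interval. So two excursions with the same record have graphs, and also endpoints, within distance $Cx^{1-\kappa}$. The same applies to left excursions. A double cycle consists of four excursions. Thus $O(x^{20\kappa})$ paths approximate all double cycles of size at most $x$ to within $x^{1-\kappa/2}$, for large $x$. As $\kappa$ is arbitrary, Assumption 2 holds. ∎

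*Proof of Theorem 5.2.* The heights are i.i.d. with tail index $q=\nu+1$. Before normalisation, a cycle has $\tau=2(Y_++Y_-)$ and $\xi=2(Y_+^\alpha-Y_-^\alpha)$. This gives the stated $\sigma^2$. Theorem 4.3(a) applies to $S/\sigma$ when $\alpha<1/2$, and Theorem 4.3(b) applies with $p=q/\alpha$ when $\alpha>1/2$.

Let $\alpha=1/2$, so that the size of a cycle has tail index $p=2q$. Let $w$ be a double cycle of duration $s$. Obtain $\widetilde w$ by replacing $f(x)$ with $0$ for $|x|\le s/L^2$. For $L\ge2$,
$$\sup|w-\widetilde w|\le C\sqrt s/L,\qquad\int_0^s|\widetilde w'(t)|^2\,dt\le C\log L .$$
The set $\{\operatorname{rad}\le x\}$ is symmetric, so the Cameron–Martin formula and Jensen's inequality give
$$\mathbb P(\operatorname{rad}(\widetilde w-B)\le x)\ge L^{-C}\,\mathbb P(\operatorname{rad}(B)\le x).$$
Together with (3) and (4), this shows that $\rho(w,e^{-L})\sim\sqrt{\lambda_1s/L}$, uniformly over double cycles. So (14) holds. By Theorems 4.1 and 5.1, the conclusion of Theorem 4.3(a) holds too.

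It remains to express $A$ and $H$ through $X_T^*$. The numbers of excursions by times $T$ and $T^+$ are both $(1+o(1))n$, where $n=T\mu(0)$. By exchangeability, with probability tending to one the highest excursion begun by time $T^+$ lies in a double cycle completed by time $T$. Its height is then $X_T^*=n^{1/q+o(1)}$.

By a union bound, with probability tending to one no two of any four consecutive heights up to time $T^+$ both exceed $n^{2/(3q)}$. Consequently, in probability,
$$A(T)\sim A(T^+)\sim2X_T^*,\qquad\sigma H(T)\sim\sigma H(T^+)\sim(X_T^*)^\alpha .$$
Substituting $\lambda_1=\pi^2/8$ and $1-1/q=\nu/(\nu+1)$ gives $\psi_T$.

Finally, $\mu(Y_+)/\mu(0)$ is uniform on $(0,1)$. Thus $T\mu(X_T^*)$ is asymptotically $n$ times the minimum of $n$ independent uniform variables, which has a standard exponential limit. ∎
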